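# A short proof of the convexity principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak's convexity principle concerns a map between Hilbert spaces whose derivative is Lipschitz near a point and surjective at that point. It says that small closed balls centered at the point have strictly convex images. We prove the full statement, with the original bound on the radius, by minimizing one convex function. No Newton iteration, fixed point theorem, open mapping theorem or Ekeland principle is needed.

**Keywords:** Convexity, nonlinear image, Hilbert space, exact penalty, local programming.

**Mathematical subject classification:** 47H, 52A05, 90C25.

## 1 Introduction

A nonconvex problem often becomes tractable once some image of its feasible set is known to be convex. A general source of such images is the convexity principle of Polyak [1, 2]: a $C^{1,1}$ map between Hilbert spaces carries a small ball centered at a regular point to a convex set.

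The original proof combines the strong convexity of the ball with a solvability theorem for nonlinear equations, obtained in [3] by a Newton-type method. The extensions to Banach spaces [4, 5] follow the same plan. Related results treat strongly convex sets under covering maps [6], or derive convexity of images from general convexity criteria for sets [7, 8].

This paper gives a more direct argument. Adding a suitable quadratic term to the residual $\|f(x)-y\|$ makes it a convex function of the pair $(x,y)$. The image of the ball is the projection of a sublevel set of this function, and to see this one only has to set a gradient equal to zero. Section 2 contains the proof, followed by a comparison with earlier work. In Section 3 the same function turns Polyak's local programming problem into an explicit convex program.

## 2 The convexity principle

Throughout, $X$ and $Y$ are real Hilbert spaces and $B(a,r)=\{x:\|x-a\|\le r\}$. The map $f:X\to Y$ is Fréchet differentiable on $B(a,r)$, and for some $L,\nu>0$ it satisfies

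$$\|f'(x)-f'(z)\|\le L\|x-z\|\qquad \forall x,z\in B(a,r), \tag{1}$$

$$\|f'(a)^*p\|\ge \nu\|p\|\qquad \forall p\in Y. \tag{2}$$

A set is called *strictly convex* if the open segment between any two distinct points of it lies in its interior. The following is Theorem 1 of [2], with the closedness of the image made explicit.

**Theorem 1.** *Assume (1), (2) and $0<\varepsilon<\min\{r,\nu/(2L)\}$. Put $B=B(a,\varepsilon)$ and $F=f(B)$. Then $F$ is closed, convex and strictly convex, and $\partial F\subset f(\partial B)$.*

Set $M=\nu/(2\varepsilon)$, so that $M>L$. For $x\in B$ and $y\in Y$ define

$$\Phi(x,y)=\|f(x)-y\|+\frac M2\left(\|x-a\|^2-\varepsilon^2\right). \tag{3}$$

The proof uses two properties of this function.

**Lemma 1.** *The function $\Phi(x,y)-\frac{M-L}{2}\|x-a\|^2$ is convex on $B\times Y$. In particular, so is $\Phi$.*

**Proof.** Up to an additive constant, the function in question equals

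$$\sup_{\|p\|\le1}\,\big[g_p(x)-(p,y)\big],\qquad\text{where}\quad g_p(x)=(p,f(x))+\frac L2\|x-a\|^2 .$$

Each $g_p$ is convex on $B$, because its gradient is monotone by (1):

$$(\nabla g_p(x)-\nabla g_p(z),\,x-z)=\big(p,\,(f'(x)-f'(z))(x-z)\big)+L\|x-z\|^2\ge0 .$$

A supremum of convex functions is convex. □

A continuous convex function on a closed ball of a Hilbert space attains its minimum ([9, Corollary 3.23]; Remark 1 checks this directly for $\Phi$). So we may put

$$d(y)=\min_{x\in B}\Phi(x,y).$$

**Lemma 2.** *If $d(y)\le0$, then every minimizer $x$ of $\Phi(\cdot,y)$ on $B$ satisfies $f(x)=y$, and so $y\in F$. If $d(y)<0$, then $y\in\operatorname{int}F$.*

**Proof.** Suppose that $f(x)\ne y$. Since $\Phi(x,y)\le0$, formula (3) forces $\|x-a\|<\varepsilon$. Thus $x$ is an interior minimum point at which $\Phi(\cdot,y)$ is differentiable, and the gradient vanishes there:

$$f'(x)^*p+M(x-a)=0,\qquad p=\frac{f(x)-y}{\|f(x)-y\|}.$$

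Now (2) and (1) give the contradiction

$$\nu\le\|f'(a)^*p\|\le\|f'(x)^*p\|+L\|x-a\|=(M+L)\|x-a\|<2M\varepsilon=\nu .$$

If $d(y)<0$, then $d(y')\le\Phi(x,y')<0$ for all $y'$ near $y$. By the first assertion all these $y'$ lie in $F$. □

**Proof of Theorem 1.** Take distinct points $y_i=f(x_i)$ with $x_i\in B$, $i=1,2$. Then $x_1\neq x_2$ and $\Phi(x_i,y_i)\le0$. For $0<t<1$ let $(x_t,y_t)=t(x_1,y_1)+(1-t)(x_2,y_2)$. Since $M>L$ and $\|x-a\|^2$ is strictly convex, Lemma 1 yields

$$d(y_t)\le\Phi(x_t,y_t)<t\,\Phi(x_1,y_1)+(1-t)\,\Phi(x_2,y_2)\le0 .$$

By Lemma 2, $y_t\in\operatorname{int}F$. Hence $F$ is convex and strictly convex.

Now let $y\in\partial F$. By (3), $d(y)\le\inf_{x\in B}\|f(x)-y\|=0$. Lemma 2 gives $y=f(x)$ for some $x\in B$, so $F$ is closed. If $\|x-a\|<\varepsilon$, then $d(y)\le\Phi(x,y)<0$ and $y$ would be interior to $F$. Therefore $x\in\partial B$. □

**Remarks.** 1. The existence of a minimizer does not require weak compactness. Fix $y$ and let $\delta=\inf_B\Phi(\cdot,y)\ge-M\varepsilon^2/2$. Lemma 1, applied at the midpoint of $x,z\in B$, gives

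$$\frac{M-L}{8}\|x-z\|^2\le\frac{\Phi(x,y)+\Phi(z,y)}2-\delta .$$

So a minimizing sequence is Cauchy, and its limit is a minimizer. The whole proof thus rests on elementary calculus and the completeness of $X$.

2. The proof in [2] has four ingredients:

- a ball of radius $\|x_1-x_2\|^2/(8\varepsilon)$ inscribed in $B$ around the midpoint of $x_1,x_2$;
- a Taylor estimate at that midpoint;
- a uniform lower bound for $f'(x)^*$ on the inscribed ball;
- the quantitative solvability theorem quoted from [3].

In [5] the last ingredient is the Lyusternik–Graves theorem, and in [4] it is Lipschitz openness of the map. This scheme produces midpoints, so a further step is needed to obtain whole segments. In infinite dimensions the inclusion $\partial F\subset f(\partial B)$ also requires a proof that $F$ is closed, which [2] does not discuss. Proving the solvability theorem by a contraction argument or by Ekeland's principle leaves these other steps in place. In the proof above there is no inscribed ball and no iteration. Convexity of $\Phi$ supplies both the minimizer and the whole segment, and closedness takes one line.

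3. The two lemmas draw on known ideas. Lemma 1 is a form of the familiar fact that a quadratic term convexifies a $C^{1,1}$ function. See [10] for scalar functions, [11] for the theory of delta-convex maps, and [12, Lemma 4.2] for compositions with a Lipschitz convex function such as a norm. Uderzo [5] mentions the scalar fact as a reason to expect the principle, although his proof does not use it.

Solving an equation by minimizing its residual is also classical. It appears in textbook proofs of the finite-dimensional inverse function theorem and, combined with Ekeland's principle, in Ioffe's work on regular points [13]. What appears to be new is the use of one quadratic term for three purposes. It is large enough to make the residual convex, it keeps a minimizer with $\Phi\le 0$ and nonzero residual off the sphere, and it is small enough for (2) to rule out such a minimizer inside the ball.

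4. The proof describes the image explicitly:

$$F=\{y: d(y)\le0\}=\bigcup_{x\in B}B\Big(f(x),\ \frac{\nu}{4\varepsilon}\big(\varepsilon^2-\|x-a\|^2\big)\Big). \tag{4}$$

Apart from Remark 1, the strict inequality $M>L$ was used only for strict convexity. Hence for $\varepsilon=\nu/(2L)<r$ the same argument shows that $F$ is closed and convex and that $\partial F\subset f(\partial B)$.

The constant in the bound $\nu/(2L)$ cannot be increased, as Polyak observed in [2]. The following variant of his example is easy to verify.

**Example.** Let $X=Y=\mathbf R^2$, $a=0$ and

$$f(x_1,x_2)=\big(x_1,\ x_2+(x_1^2-x_2^2)/2\big).$$

Then (1) and (2) hold with $L=\nu=1$ for every $r$, so $F$ is convex for $\varepsilon\le1/2$. For $\varepsilon>1/2$ the images of the points $(\pm\sqrt{\varepsilon^2-1/4},\,1/2)\in B$ have the midpoint $(0,\,1/4+\varepsilon^2/2)$. A preimage of this midpoint in $B$ would be a point $(0,s)$ with $|s|\le\varepsilon$ and

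$$(s-1/2)^2+(\varepsilon^2-s^2)/2=0 .$$

This forces $\varepsilon=s=1/2$. Hence $F$ is not convex for $\varepsilon>1/2$.

## 3 Local programming

The *local programming problem* of [2] is

$$\min f_0(x),\qquad f_i(x)\le0\ \ (1\le i\le l),\qquad f_i(x)=0\ \ (l<i\le m),\qquad x\in B. \tag{5}$$

It is analyzed there through the image of $B$ under $f=(f_0,\dots,f_m)$. Formula (4) lets us replace that implicitly given set by one explicit inequality. Consider the following problem in the variables $x\in B$ and $y=(y_0,\dots,y_m)\in\mathbf R^{m+1}$:

$$\min y_0,\qquad y_i\le0\ \ (1\le i\le l),\qquad y_i=0\ \ (l<i\le m),\qquad \Phi(x,y)\le0. \tag{6}$$

**Theorem 2.** *Let $f:X\to\mathbf R^{m+1}$ and $\varepsilon$ satisfy the assumptions of Theorem 1. Then (6) is a convex program. A pair $(x,y)$ solves it if and only if $x$ solves (5) and $y=f(x)$.*

**Proof.** Convexity follows from Lemma 1. By (4), the vectors $y$ occurring in feasible pairs of (6) are exactly the images of the feasible points of (5). So the optimal values agree, and $(x,f(x))$ solves (6) if and only if $x$ solves (5).

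It remains to show that $y=f(x)$ for every solution $(x,y)$ of (6). The point $y$ is not interior to $F$, since otherwise $y_0$ could be decreased with the other coordinates fixed. Lemma 2 then gives $0\le d(y)\le\Phi(x,y)\le0$. Thus $d(y)=0$ and $x$ minimizes $\Phi(\cdot,y)$, so $f(x)=y$ by the same lemma. □

## 4 Conclusions

Under Polyak's assumptions (1), (2) and $\varepsilon<\min\{r,\nu/(2L)\}$, the nonlinear image of the ball is a linear image of the convex set $\{\Phi\le0\}$. Every assertion of the convexity principle follows from the convexity of $\Phi$ and one first-order optimality condition. The same function gives an exact convex formulation of the local programming problem.
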